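\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\begin{document}
\title{On the mixing time of coordinate Hit-and-Run\\ in the best lattice basis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove lower bounds for coordinate Hit-and-Run that survive every
lattice-preserving change of coordinates. For large $n$, every convex body in
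$\R^n$ has a linear image on which the walk needs $\Omega(n^5)$ steps from some
warm start, whichever basis of $\Z^n$ supplies the axes. For parallelepipeds and
simplices the bound is $\Omega(n^6)$. With unrestricted linear maps,
$O(n^3\log n)$ steps are known to suffice for all bodies. If the axes may be any
integer vectors generating a sublattice of index at most $\beta^n$, where
$1\le\beta\le\sqrt n$, the general bound becomes $\Omega(n^5/\beta^8)$. We show
that this is the exact order for random ellipsoids when
$Cn^{1/4}\le\beta\le\sqrt n$. The proof also gives a quadratic lower bound for
Seysen's problem of simultaneously reducing a lattice basis and its dual.
\end{abstract}

\section{Introduction}

\subsection{Background}
The coordinate Hit-and-Run (CHR) walk on a convex body $K\subset\R^n$ repeatedly
picks a random axis and moves to a uniform point of the chord of $K$ through the
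current point in that direction. Narayanan and Srivastava~\cite{NS22} proved
that it mixes from a warm start in $\tilde O(n^7R^4)$ steps when
$B_\infty\subseteq K\subseteq R\cdot B_\infty$, where $B_\infty=[-1,1]^n$.
Laddha and Vempala~\cite{LV23} independently gave a polynomial bound in terms of
Euclidean balls, and cold starts were treated in~\cite{NRS25}. Kook and
Vempala~\cite{KV26} recently bounded the relaxation time by $O(n^3C_{PI})$ for
bodies containing a Euclidean unit ball, where $C_{PI}$ is the Poincar\'e
constant. Thus, after a linear map that makes the body isotropic, $O(n^3\log n)$
steps always suffice from a warm start.

Such a map may be unavailable. As pointed out in~\cite[Section 1.2]{NS22}, one
attraction of CHR is that it has a natural version on $K\cap\Z^n$, and a linear
map respects $\Z^n$ only if it is \emph{unimodular}, i.e., given by an integer
matrix of determinant $\pm1$. This is one of the reasons given there for leaving
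pre-processing aside. But the unimodular maps form an infinite group, and they
can make a large difference. For example, the skew cylinder that Laddha and
Vempala~\cite{LV23} use to show that CHR can have small conductance becomes a
right cylinder after one unimodular shear. This raises the question of how small
$R$, and the mixing time itself, can be made without giving up the lattice.

\subsection{Our contribution}
A distribution is \emph{$M$-warm} if its density with respect to the target
distribution is at most $M$. Let $T_{CHR}(K)$ be the least number of steps after
which CHR is within total variation distance $1/4$ of the uniform distribution
$\pi_K$, from every $2$-warm start. Let $R(K)$ be the infimum of those $R$ for
which a translation and a diagonal scaling place $K$ between $B_\infty$ and
$R\cdot B_\infty$. Neither quantity changes when the coordinates are rescaled.

Our examples are random. The lattices of covolume $1$ in $\R^n$ carry a unique
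$SL_n(\R)$-invariant probability measure, and a \emph{random lattice}
$L=g\Z^n$, with $g\in SL_n(\R)$, means a sample from this measure. We then call
$K=g^{-1}K_0$ a \emph{random position} of the convex body $K_0$. The choice of
$g$ affects $K$ only through a unimodular map. Our main result is the following
(Theorem~\ref{thm:main} gives a more general statement).

\begin{theorem}\label{thm:intro}
There are universal constants $c>0$ and $n_0$ such that the following holds for
$n\ge n_0$. Let $K$ be a random position of an arbitrary convex body
$K_0\subset\R^n$. With probability at least $1-2e^{-n^2}$, every unimodular
matrix $A$ satisfies
\[
 T_{CHR}(A^{-1}K)\ge cn^5\qquad\text{and}\qquad R(A^{-1}K)\ge cn^{5/2}.
\]
If $K_0$ is a cube or a simplex, these bounds improve to $cn^6$ and $cn^3$.
\end{theorem}

In particular, there are parallelepipeds that need $\Omega(n^6)$ steps in every
lattice basis, although $O(n)$ steps along their edge directions suffice. The
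mixing time bounds also hold for any scan order chosen independently of the
walk, for the Gaussian walk of~\cite{NS22}, and for CHR on the lattice points of
every sufficiently large dilate of $K$.

We next relax unimodularity. For $\beta\ge1$, let $T_\beta(K)$ and $R_\beta(K)$
be the infima of $T_{CHR}(A^{-1}K)$ and $R(A^{-1}K)$ over integer matrices $A$
with $0<|\det A|\le\beta^n$. The walk then moves along the columns of $A$, which
generate a sublattice of index at most $\beta^n$. Our lower bounds extend to
this setting, and we match them on a polynomial range of $\beta$.

\begin{theorem}\label{thm:sharp}
Let $n\ge n_0$ and fix $\beta$ with $240\,n^{1/4}\le\beta\le\sqrt n$. Let $K$
and $K'$ be random positions of the Euclidean ball and of the cube,
respectively. With probability at least $1-e^{-cn}$,
\[
 T_\beta(K)=\Theta\Big(\frac{n^5}{\beta^8}\Big),\qquad
 R_\beta(K)=\Theta\Big(\frac{n^{5/2}}{\beta^4}\Big),\qquad
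 R_\beta(K')=\Theta\Big(\frac{n^3}{\beta^4}\Big),
\]
with universal implied constants. The three lower bounds hold for each fixed
$\beta\in[1,\sqrt n]$.
\end{theorem}

The lower bounds come from a result in the geometry of numbers. For a lattice
basis $b_1,\dots,b_n$ with dual basis $b_1^*,\dots,b_n^*$, the \emph{Seysen
condition number} is $\max_i|b_i||b_i^*|$. Improving on H\aa stad and
Lagarias~\cite{HL90}, Seysen~\cite{Sey93} showed that every lattice has a basis
for which it is $n^{O(\log n)}$; see~\cite{BDS16} for an application to lattice
distortion. The best earlier lower bound that we know of is $\Omega(n)$. It
holds because the shortest vectors of a random lattice and of its dual both have
length of order $\sqrt n$. We gain another factor of $n$.

\begin{theorem}\label{thm:seysen}
For $n\ge n_0$, with probability at least $1-e^{-n^2}$, every basis of a random
lattice in $\R^n$ satisfies $\frac1n\sum_i|b_i||b_i^*|\ge cn^2$.
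\end{theorem}

\subsection{Technical overview and discussion}
Put $B=gA$, so that $A^{-1}K=B^{-1}K_0$. The walk is then a walk on $K_0$ along
the columns $b_i\in L$ of $B$. Its $i$th coordinate $\ip{x}{b_i^*}$ has a
standard deviation $\sigma(b_i^*)$, and changes by about $1/p(b_i)$ in each
update, where $p$ and $\sigma$ are norms attached to $K_0$. In
Section~\ref{sec:chords} we show that the mixing time is at least a constant
times $\sum_ip(b_i)^2\sigma(b_i^*)^2$.

We must therefore rule out bases that are short in one norm and have a short
dual in another. As in the Minkowski--Hlawka theorem, we use a first moment
argument, but we count whole bases rather than single vectors. By Siegel's
formula~\cite{Sie45}, this requires the volume of a set of matrices that are
small together with their inverses. The main step, in Section~\ref{sec:bases},
is to describe such a matrix by half of its columns, the complementary half of
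its dual columns, and a matrix $Y$ of coefficients. In these variables the
Jacobian depends only on $\det B$. If the chosen columns span the largest
possible volume, then all minors of $Y$ are at most $1$ in absolute value. The
entries of $Y$ then behave, as far as volume is concerned, like numbers of size
$n^{-1/2}$. The Grassmannian of subspaces spanned by the chosen columns
contributes the same saving again. The inequality of
Busemann--Straus~\cite{BS60} and Grinberg~\cite{Gri91} lets us treat two
unrelated norms.

For the upper bounds, Section~\ref{sec:construct} chooses half of the directions
to be short and well conditioned, and finds the others by discrete Gaussian
rounding in a norm adapted to the first half. The rounding uses smoothing and
subgaussian estimates familiar from~\cite{Ban93,MR07,MP12}.
Section~\ref{sec:gap} bounds the spectral gap on an ellipsoid by applying the
divergence method of Kook and Vempala~\cite{KV26} to an explicit vector field.
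The pieces are assembled in Section~\ref{sec:final}.

We do not prove matching upper bounds for $\beta<240\,n^{1/4}$, and in
particular not for unimodular maps. Theorem~\ref{thm:sharp} suggests that the
exponents in Theorem~\ref{thm:intro} are the true ones for random positions of
the ball and the cube. We leave this as a question.

\section{Preliminaries}

\paragraph{Notation} The letters $c$ and $C$ stand for positive universal
constants whose values may change between occurrences. We write $|\cdot|$ for
the Euclidean norm, $B_2$ for its unit ball, and $\omega_n=\vol(B_2)$, so that
$\omega_n^{1/n}=\Theta(n^{-1/2})$. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$
are the operator and Frobenius norms. For functions, $\|\cdot\|$ is the $L^2$
norm under the stationary distribution. An invertible matrix $B$ has columns
$b_i$, and the rows of $B^{-1}$ are the dual vectors $b_i^*$. For a norm $p$, we
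write $v(p)$ for the volume of its unit ball.

\subsection{Coordinate walks}
Let $\nu$ be a probability measure on $\R^n$. An \emph{update of coordinate $i$}
is a Markov kernel $G_i$ that changes only coordinate $i$, is reversible with
respect to $\nu$, and is positive semidefinite on $L^2(\nu)$. A \emph{coordinate
walk} for $\nu$ applies updates $G_1,\dots,G_n$ according to a sequence of
indices. This sequence may be deterministic or random, but is independent of the
starting point and of the randomness used by the updates.

CHR on $K$ or on $K\cap\Z^n$ is a coordinate walk, since its updates are
conditional expectations. So is the Gaussian walk of~\cite{NS22}, which proposes
a Gaussian increment in one coordinate and rejects proposals outside $K$. Its
update is the sum of a Gaussian convolution compressed to $K$ and a non-negative
multiplication operator.

\subsection{Three norms}
For a convex body $K$ and $x\sim\pi_K$, define
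\[
 p_K(b)=\frac{\vol(K+[0,b])}{\vol(K)}-1,\qquad
 \sigma_K(y)=\sqrt{\operatorname{Var}\ip xy},\qquad
 w_K(y)=\max_{x',x''\in K}\ip{x'-x''}{y}.
\]
Thus $p_K(b)\vol(K)$ is $|b|$ times the volume of the projection of $K$ onto
$b^\perp$, and $p_K$ is a norm by Cauchy's projection formula. If
$K=B^{-1}K_0$, then
\begin{equation}\label{eq:equiv}
 p_K(e_i)=p_{K_0}(b_i),\qquad \sigma_K(e_i)=\sigma_{K_0}(b_i^*),\qquad
 w_K(e_i)=w_{K_0}(b_i^*).
\end{equation}
Our bounds involve the affine invariant $\alpha(K)=(\vol(K)/v(p_K))^{1/n}$.

\begin{proposition}\label{prop:norms}
Every convex body satisfies $\alpha(K)\ge c\sqrt n$, and cubes and simplices
satisfy $\alpha(K)\ge cn$. Moreover,
\[
 \big(v(p_K)v(\sigma_K)\big)^{-1/n}\ge c\sqrt n\,\alpha(K),\qquad
 \big(v(p_K)v(w_K)\big)^{-1/n}\ge cn\,\alpha(K).
\]
\end{proposition}
\begin{proof}
The general bound on $\alpha$ and the bound for simplices follow from
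Fact~\ref{f:petty}. For $K=[0,1]^n$, the norm $p_K$ is the $\ell_1$ norm, so
$\alpha(K)=(n!)^{1/n}/2$. Let $\Sigma$ be the covariance matrix of $\pi_K$. Then
$v(\sigma_K)=\omega_n/\sqrt{\det\Sigma}$, while
$\vol(K)\le(2\pi e)^{n/2}\sqrt{\det\Sigma}$ because the Gaussian maximizes
entropy for a given covariance. Finally, the unit ball of $w_K$ is the polar of
$K-K$, so the Blaschke--Santal\'o inequality gives
$v(w_K)\le\omega_n^2/\vol(K)$.
\end{proof}

\subsection{Random lattices}
The dual $L^*$ of a random lattice is again a random lattice. We need the
following classical mean value formulas.

\begin{theorem}[Siegel~\cite{Sie45}]\label{thm:siegel}
Let $L$ be a random lattice in $\R^n$, $n\ge2$. For measurable $f\ge0$,
\begin{equation}\label{eq:siegel1}
 \E\sum_{x\in L\setminus\{0\}}f(x)=\int_{\R^n}f .
\end{equation}
For a measurable set $\Omega$ of matrices of determinant $\pm1$,
\begin{equation}\label{eq:siegel2}
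 \E\,\#\{B\in\Omega:B\Z^n=L\}
 =\frac{n}{\zeta(2)\cdots\zeta(n)}\,\vol\{uB:0<u\le1,\ B\in\Omega\}.
\end{equation}
\end{theorem}

Formula~\eqref{eq:siegel2} is the unfolded form of the statement that the cone
over a fundamental domain of $SL_n(\Z)$ has volume $\zeta(2)\cdots\zeta(n)/n$.

A tuple of lattice vectors is \emph{primitive} if it extends to a basis. Let
$n=k+m$ with $k\ge1$ and $m\ge2$. Given $X\in\R^{n\times k}$ of rank $k$, let
$E$ be its column space and $\Delta$ the covolume of $X\Z^k$ in $E$. We define a
random lattice $L_X$ containing $X$ as follows. Take a random lattice $Q$ in
$E^\perp$, scaled to have covolume $1/\Delta$, and a basis $q_1,\dots,q_m$ of
$Q$. Take $y_1,\dots,y_m$ independent and uniform in $E/X\Z^k$. Then $L_X$ is
generated by the columns of $X$ and the vectors $q_j+y_j$. Its law is the
invariant probability measure for the stabilizer of $X$ in $SL_n(\R)$.

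\begin{theorem}[Siegel~\cite{Sie45}, Weil~\cite{Wei46}]\label{thm:weil}
For measurable $F\ge0$,
\[
 \E\sum_{X\in L^k\ \mathrm{primitive}}F(X,L)
 =\frac1{\zeta(m+1)\cdots\zeta(n)}\int_{\R^{n\times k}}\E F(X,L_X)\,dX .
\]
\end{theorem}

\section{Chords and mixing}\label{sec:chords}

The next definition lets us treat a body and its lattice points together.

\begin{definition}
A probability measure $\nu$ on a convex body $K$ is \emph{regular} if
\begin{enumerate}
\item[(i)] $\nu\{x:x+b\in K\}\le2e^{-p_K(b)/2}$ for all $b\in\R^n$, and
\item[(ii)] $\nu\{x:\ip xy\in J\}\le1/4$ for all $y\ne0$ and all intervals $J$
of length $\sigma_K(y)/8$.
\end{enumerate}
\end{definition}

Regularity is preserved when an invertible linear map is applied to both $K$ and
$\nu$.

\begin{lemma}\label{lem:regular}
The measure $\pi_K$ is regular on $K$. There is $a_0=a_0(K)$ such that the
uniform distribution on $aK\cap\Z^n$ is regular on $aK$ for all $a\ge a_0$.
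\end{lemma}
\begin{proof}
For $u\ge0$ let $\phi(u)=\pi_K\{x:x+ub\in K\}$. This function is log-concave by
the Brunn--Minkowski inequality, and $\phi(0)=1$. A chord of length $\ell$
parallel to $b$ contributes length $(\ell-u|b|)_+$, so $\phi'(0+)=-p_K(b)$.
Together with Fact~\ref{f:density}, this gives
\begin{equation}\label{eq:cont}
 \pi_K\{x:x+b\in K\}\le e^{-p_K(b)},\qquad
 \pi_K\{x:\ip xy\in J\}\le\frac{\operatorname{length}(J)}{\sigma_K(y)}
\end{equation}
for every interval $J$. Hence $\pi_K$ is regular.

Now let $\eta=1/(20n)$, $F=[0,1)^n$ and $S=aK\cap\Z^n$. Let $K'$ be the dilate
of $aK$ by $1+\eta$ about its centroid. For all large $a$ we have
$aK+F\subseteq K'$ and $\vol(K')\le\frac54\#S$, and also
$\|y\|_1\le\eta\sigma_{aK}(y)$ for all $y$. The cells $x+F$, $x\in S$, are
disjoint and have volume $1$. If $x+b\in aK$, then the cell of $x$ lies in
$K'\cap(K'-b)$. So \eqref{eq:cont}, applied to $K'$, bounds the probability in
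(i) by $\frac54\exp(-p_{aK}(b)/(1+\eta))$. Similarly, on the cells of the points
counted in (ii), the functional $\ip{\cdot}{y}$ takes values in an interval of
length $(\frac18+\eta)\sigma_{aK}(y)$. That probability is therefore at most
$\frac54(\frac18+\eta)\le\frac14$.
\end{proof}

\begin{lemma}\label{lem:slow}
Let $\nu$ be regular on $K$, and consider any coordinate walk for $\nu$. If
\[
 t\le2^{-18}\sum_{i=1}^np_K(e_i)^2\sigma_K(e_i)^2,
\]
then there is a $2$-warm start from which the walk is at total variation
distance more than $1/4$ from $\nu$ after $t$ steps.
\end{lemma}
\begin{proof}
Write $p_i=p_K(e_i)$ and $\sigma_i=\sigma_K(e_i)$. Choose a coordinate $i$ whose
expected number of updates in the first $t$ steps is at most
$2^{-18}p_i^2\sigma_i^2$. Let $h$ be a continuous function of $x_i$ that rises
linearly from $0$ to $2$ on an interval of length $\sigma_i/8$ and is constant
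on either side. Position the interval so that $\int h\,d\nu=1$. Then $h\nu$ is
$2$-warm, and (ii) gives $d_{TV}(h\nu,\nu)\ge3/8$.

Let $\tau_\pm(x)$ be the distances from $x$ to the two ends of its chord in
direction $e_i$. By (i),
$\int\tau_\pm^2\,d\nu\le\int_0^\infty4ue^{-up_i/2}\,du=16/p_i^2$. The squared
length of a move in this direction is at most $\tau_+^2+\tau_-^2$, so
\begin{equation}\label{eq:dirichlet}
 \ip{h}{(I-G_i)h}\le\frac12\Big(\frac{16}{\sigma_i}\Big)^2\frac{32}{p_i^2}
 =\frac{2^{12}}{p_i^2\sigma_i^2}.
\end{equation}
For $j\ne i$ we have $G_jh=h$.

For real $r,s$ and $\lambda\in[0,1]$, convexity gives
$(r-\lambda s)^2\le(1-\lambda)r^2+\lambda(r-s)^2$. By the spectral theorem,
every self-adjoint $G$ with $0\le G\le I$ therefore satisfies
\[
 \|h-Gf\|^2\le\ip{h}{(I-G)h}+\|h-f\|^2\qquad\text{for all }f\in L^2(\nu).
\]
(For projections, this estimate is used in the quantum union
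bound~\cite{Gao15}.) Let $h_t=G_{i_t}\cdots G_{i_1}h$ be the density at time $t$
given the sequence of indices. Iterating the last inequality and using
\eqref{eq:dirichlet}, we get $\E\|h-h_t\|^2\le2^{-6}$. The law at time $t$ is
thus within total variation distance $1/16$ of $h\nu$, and so is at distance at
least $5/16$ from $\nu$.
\end{proof}

There is a similar bound for the sandwiching ratio.

\begin{observation}\label{obs:R}
Every convex body satisfies $R(K)\ge\frac1n\sum_ip_K(e_i)w_K(e_i)$.
\end{observation}
\begin{proof}
Each product is invariant under translations and diagonal scalings, so suppose
that $B_\infty\subseteq K\subseteq R\cdot B_\infty$. Adding the segments
$[-\epsilon e_i,\epsilon e_i]$ to $K$ one at a time shows that
\[
 1+2\epsilon\sum_ip_K(e_i)\le\frac{\vol(K+\epsilon B_\infty)}{\vol(K)}
 \le(1+\epsilon)^n .
\]
Letting $\epsilon\to0$ gives $\sum_ip_K(e_i)\le n/2$. Also $w_K(e_i)\le2R$.
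\end{proof}

\section{The bases of a random lattice}\label{sec:bases}

For norms $p,q$ on $\R^n$ and an invertible matrix $B$, put
\[
 S_{p,q}(B)=\frac1n\sum_{i=1}^np(b_i)\,q(b_i^*).
\]
This does not change when the columns of $B$ are rescaled. We begin with the
volume estimate on which the lower bounds rest.

\begin{lemma}\label{lem:volume}
Let $n=k+m\ge4$ with $|k-m|\le1$, and suppose that $v(p)=v(q)=1$. Let
$s,t_1,\dots,t_n>0$, with $\frac1n\sum_it_i\le t$. Then
\[
 \vol\big\{B:0<|\det B|\le1,\ p(b_i)\le s\text{ and }q(b_i^*)\le t_i
 \text{ for all }i\big\}\le C^{n^2}n^{-km}s^{k^2}t^{m^2}.
\]
\end{lemma}
\begin{proof}
At the cost of a factor $\binom nk\le2^n$ and a permutation of the $t_i$, we may
restrict to matrices whose first $k$ columns span the largest $k$-dimensional
volume among all sets of $k$ columns. Let $E$ be their span. Using orthonormal
bases of $E$ and $E^\perp$, write
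\[
 B=\begin{pmatrix}X&XY\\0&Z^{-1}\end{pmatrix},\qquad
 B^{-1}=\begin{pmatrix}X^{-1}&-YZ\\0&Z\end{pmatrix},
\]
where $X$ is $k\times k$, $Y$ is $k\times m$ and $Z$ is $m\times m$. The columns
of $X$ are $b_1,\dots,b_k\in E$, and the rows of $Z$ are
$b_{k+1}^*,\dots,b_n^*\in E^\perp$.

By Fact~\ref{f:bp}, Lebesgue measure on the first $k$ columns is
$\gamma|\det X|^m\,dX\,dE$ for a constant $\gamma=\gamma_{n,k}$. The maps
$Y\mapsto XY$ and $Z\mapsto Z^{-1}$ have Jacobians $|\det X|^m$ and
$|\det Z|^{-2m}$. Hence, on the set under consideration,
\begin{equation}\label{eq:jacobian}
 dB=\gamma\,|\det B|^{2m}\,dX\,dY\,dZ\,dE\le\gamma\,dX\,dY\,dZ\,dE .
\end{equation}
Applying Fact~\ref{f:bp} to a Gaussian density, and using the standard formula
for the moments of a Gaussian determinant, we find
\begin{equation}\label{eq:gamma}
 \gamma^{-1}=\int e^{-\pi\|X\|_F^2}|\det X|^m\,dX
 =\prod_{j=1}^k\frac{\Gamma((j+m)/2)}{\pi^{m/2}\,\Gamma(j/2)}\ge(cn)^{km/2}.
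\end{equation}

We next bound the volume available to $Y$. Substituting first $X'=XY$ and then
$X''=X(I+YY^T)^{1/2}$ gives
\[
 1=\iint e^{-\pi\|X\|_F^2-\pi\|X'\|_F^2}\,dX\,dX'
 =\gamma^{-1}\int\det(I+YY^T)^{-n/2}\,dY .
\]
Orthogonal projection onto $E$ does not increase volumes. By the choice of the
first $k$ columns, every $k\times k$ minor of $(X\ \ XY)$ is therefore at most
$|\det X|$ in absolute value. Equivalently, every such minor of $(I\ \ Y)$ is at
most $1$ in absolute value. The Cauchy--Binet formula gives
$\det(I+YY^T)\le2^n$. By the last display, $Y$ lies in a fixed set of volume at
most $2^{n^2/2}\gamma$.

Finally, let $\mathcal P$ and $\mathcal Q$ be the unit balls of $p$ and $q$. For
fixed $E$, the pair $(X,Z)$ lies in a set of volume
\[
 s^{k^2}\Big(\prod_{j>k}t_j\Big)^m
 \vol_k(\mathcal P\cap E)^k\vol_m(\mathcal Q\cap E^\perp)^m .
\]
The AM--GM inequality gives $\prod_{j>k}t_j\le(3t)^m$. By H\"older's inequality
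and Fact~\ref{f:grinberg},
\begin{multline*}
 \int\vol_k(\mathcal P\cap E)^k\vol_m(\mathcal Q\cap E^\perp)^m\,dE\\
 \le\Big(\int\vol_k(\mathcal P\cap E)^n\,dE\Big)^{k/n}
    \Big(\int\vol_m(\mathcal Q\cap E^\perp)^n\,dE\Big)^{m/n}\le C^{n^2},
\end{multline*}
where we used $k,m\ge n/3$. So \eqref{eq:jacobian} bounds the total volume by
$C^{n^2}\gamma^2s^{k^2}t^{m^2}$, and \eqref{eq:gamma} completes the proof.
\end{proof}

The columns of a basis may have very different lengths. A union bound over their
scales takes care of this.

\begin{lemma}\label{lem:tail}
Let $n\ge4$, $v(p)=v(q)=1$ and $e^{-n}\le\theta\le1$. The probability that a
random lattice has a basis $B$ with $S_{p,q}(B)\le\theta n$ is at most
$C^{n^2}\theta^{n^2/4}$.
\end{lemma}
\begin{proof}
Let $r=\theta^{n/4}\ge e^{-n^2/4}$. By \eqref{eq:siegel1}, except with
probability $2r^n=2\theta^{n^2/4}$, we have $p\ge r$ on $L\setminus\{0\}$ and
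$q\ge r$ on $L^*\setminus\{0\}$. In that case, any basis as in the statement has
all $p(b_i)$ and $q(b_i^*)$ in $[r,n^2/r]$. Assign to it the integer powers of
two $d_i,t_i$ determined by
\begin{equation}\label{eq:pattern}
 d_i/2<p(b_i)\le d_i,\qquad t_i/2<d_i\,q(b_i^*)\le t_i .
\end{equation}
Then $\frac1n\sum_it_i\le4\theta n$, and the pattern $(d_i,t_i)_{i\le n}$
belongs to a fixed list of size at most $(Cn^2)^{2n}\le C^{n^2}$.

Fix a pattern with $\frac1n\sum_it_i\le4\theta n$, and let $\Omega$ be the set
of matrices of determinant $\pm1$ satisfying \eqref{eq:pattern}. By
\eqref{eq:siegel2} and homogeneity, the expected number of bases in $\Omega$ is
at most $2n\vol(\Omega')$, where $\Omega'=\{uB:1/2\le u\le1,\ B\in\Omega\}$.

Let $\delta=(\prod_id_i)^{1/n}$. Right multiplication by $\diag(\delta/d_i)$
preserves both volume and determinant. It maps $\Omega'$ into the set of
Lemma~\ref{lem:volume}, with $\delta$ in place of $s$ and $2t_i/\delta$ in place
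of $t_i$. Therefore
\[
 \vol(\Omega')\le C^{n^2}n^{-km}\,\delta^{k^2-m^2}(8\theta n)^{m^2}.
\]
Choose $k\le m$ if $\delta\ge1$ and $k\ge m$ otherwise, so that
$\delta^{k^2-m^2}\le1$. In both cases $n^{m^2-km}\le n^n$ and
$\theta^{m^2}\le\theta^{n^2/4-n/2}\le e^{n^2/2}\theta^{n^2/4}$. Summing over the
patterns proves the lemma.
\end{proof}

\begin{theorem}\label{thm:bases}
Let $n\ge n_0$ and $1\le\beta\le\sqrt n$, and fix any two norms $p,q$ on $\R^n$.
For a random lattice $L$, the following holds with probability at least
$1-e^{-n^2}$. Every matrix $B$ with columns in $L$ and $0<|\det B|\le\beta^n$
satisfies
\[
 S_{p,q}(B)\ge\frac{cn}{\beta^4}\,\big(v(p)v(q)\big)^{-1/n}.
\]
\end{theorem}
\begin{proof}
Rescale the norms so that $v(p)=v(q)=1$. Let $\theta=c_0\beta^{-4}$ for a small
constant $c_0$; then $\theta\ge e^{-n}$ for large $n$. Call a lattice \emph{bad}
if it has a basis with $S_{p,q}\le\theta n$. This property is invariant under
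dilation. We must show that $L$ is unlikely to have a bad sublattice of index at
most $\beta^n$.

Let $a_j$ be the number of sublattices of index $j$ in $\Z^n$. Choose a
sublattice of index $j$ in $L$ uniformly and scale it to covolume $1$. The law of
the result is $SL_n(\R)$-invariant, so it is a random lattice. By
Lemma~\ref{lem:tail} and Fact~\ref{f:count}, the expected number of bad
sublattices of index at most $\beta^n$ is at most
\[
 C^{n^2}\theta^{n^2/4}\sum_{j\le\beta^n}a_j
 \le3\beta^{n(n+1)}C^{n^2}\theta^{n^2/4}=3\beta^n\big(Cc_0^{1/4}\big)^{n^2}.
\]
This is at most $e^{-n^2}$ if $c_0$ is small enough.
\end{proof}

Theorem~\ref{thm:seysen} is the case $\beta=1$, $p=q=|\cdot|$.

\section{Well-conditioned sublattices}\label{sec:construct}

We now show that Theorem~\ref{thm:bases} is sharp for the Euclidean norm when
$\beta\ge240\,n^{1/4}$. The first lemma is a standard consequence of discrete
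Gaussian sampling (compare~\cite{MR07,MP12}), and we give the short proof.

\begin{lemma}\label{lem:round}
Let $\Lambda\subset\R^n$ be a full-rank lattice with
$\sum_{z\in\Lambda^*\setminus\{0\}}e^{-\pi|z|^2}\le1/2$, and let $m\le n$. For
every $V\in\R^{n\times m}$ there is a matrix $V'$ with columns in $\Lambda$ such
that $\|V'-V\|\le4\sqrt n$.
\end{lemma}
\begin{proof}
By Poisson summation, the values of $\sum_{\xi\in\Lambda-v}e^{-\pi|\xi|^2}$, for
$v\in\R^n$, are within a factor $3$ of each other. For each column $v_j$ of $V$,
independently choose $\xi_j\in\Lambda-v_j$ with probability proportional to
$e^{-\pi|\xi_j|^2}$. Completing the square gives
$\E e^{2\pi\ip y{\xi_j}}\le3e^{\pi|y|^2}$ for all $y$.

Let $\Xi$ have columns $\xi_j$. For unit vectors $a,b$ and $u>0$, we get
$\E e^{2\pi u\,a^T\Xi b}\le3^ne^{\pi u^2}$. Taking $u=2\sqrt n$ shows that
$a^T\Xi b>2\sqrt n$ with probability at most $3^ne^{-4\pi n}$. The two unit
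spheres have $1/4$-nets of size at most $9^n$, and $\|\Xi\|$ is at most twice
the maximum of $a^T\Xi b$ over these nets. Since $243<e^{4\pi}$, some outcome
has $\|\Xi\|\le4\sqrt n$. Take $V'=V+\Xi$.
\end{proof}

For the rest of this section, $k=\lfloor n/2\rfloor$ and $m=n-k$. Given
$X\in\R^{n\times k}$ with column space $E$, write $z=z_E+z_\perp$ for the
orthogonal decomposition of a vector, and set
\[
 \vartheta_{r,s}(X,L)=\sum_{z\in L^*\setminus\{0\}}
 \exp\big(-\pi r^2|z_E|^2-\pi s^2|z_\perp|^2\big).
\]

\begin{lemma}\label{lem:half}
Let $n\ge n_0$ and fix $t\in[1,\sqrt n]$. With probability at least
$1-e^{-cn}$, a random lattice $L$ contains the columns of an $n\times k$ matrix
$X$ whose singular values lie in $[\sqrt n/8,2\sqrt n]$ and for which
$\vartheta_{t,20/t}(X,L)\le1/2$.
\end{lemma}
\begin{proof}
We first choose $X$ and build the lattice around it. Let the columns of $X$ be
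independent with density $\varphi(x)=2^{-n}e^{-\pi|x|^2/4}$. The entries have
variance $2/\pi$, so by Fact~\ref{f:gauss} the singular values lie in the stated
range except with probability $2e^{-n/200}$. Fix such an $X$, and consider the
lattice $L_X$ of Theorem~\ref{thm:weil}.

A vector $z$ lies in $L_X^*$ exactly when $z_E\in(X\Z^k)^*$ and
$\ip{z_\perp}{q_j}\equiv-\ip{z_E}{y_j}\pmod1$ for all $j$. For a fixed
$z_E\ne0$, the right-hand sides are independent and uniform, so $z_\perp$ ranges
over a uniformly random translate of $Q^*$. For $z_E=0$, it ranges over
$Q^*\setminus\{0\}$, and \eqref{eq:siegel1} applies. Since $Q^*$ has covolume
$\Delta$, the expected sum of $e^{-\pi s^2|z_\perp|^2}$ is $s^{-m}/\Delta$ in
both cases. Poisson summation in $E$ now gives
\begin{align*}
 \E\,\vartheta_{r,s}(X,L_X)
 &=\frac{s^{-m}}\Delta\sum_{z\in(X\Z^k)^*}e^{-\pi r^2|z|^2}\\
 &=s^{-m}r^{-k}\sum_{a\in\Z^k}e^{-\pi|Xa|^2/r^2}
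 \le s^{-m}\Big(\frac1r+\frac8{\sqrt n}\Big)^k .
\end{align*}
Here we used $|Xa|\ge\sqrt n\,|a|/8$ and
$\sum_{j\in\Z}e^{-\pi j^2u^2}\le1+1/u$. For large $n$ it follows that
\[
 \E\,\vartheta_{2,2}\le2^{-m},\qquad
 \E\,\vartheta_{t,20/t}\le(t/20)^m(9/t)^k\le\sqrt n\,2^{-m}.
\]
Call a pair $(X,L)$ \emph{good} if the singular values of $X$ lie in the stated
range and both $\vartheta_{2,2}$ and $\vartheta_{t,20/t}$ are at most
$\epsilon=2^{-m/2}$. By Markov's inequality, $(X,L_X)$ is good with probability
at least $1-e^{-cn}$.

We transfer this to a random lattice $L$. Let $N(L)$ be the sum of
$\prod_i\varphi(x_i)$ over the primitive tuples $X=(x_1,\dots,x_k)\in L^k$ for
which $(X,L)$ is good. By Theorem~\ref{thm:weil},
\[
 \E N(L)\ge\frac{1-e^{-cn}}{\zeta(m+1)\cdots\zeta(n)} .
\]
If $N(L)>0$, then Poisson summation gives
$\sum_{x\in L}\varphi(x)=1+\vartheta_{2,2}\le1+\epsilon$, and hence
$N(L)\le(1+\epsilon)^k$. So $N(L)>0$ with probability at least
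$(1+\epsilon)^{-k}\,\E N(L)$. Both $(1+\epsilon)^k$ and the product of zeta
values are exponentially close to $1$, which proves the claim.
\end{proof}

\begin{proposition}\label{prop:construct}
Let $n\ge n_0$ and fix $\beta\in[240\,n^{1/4},\sqrt n]$. With probability at
least $1-e^{-cn}$, there are a matrix $B$ with columns in $L$ and a positive
diagonal matrix $D$ such that $0<|\det B|\le\beta^n$ and $W=BD$ satisfies
$\|W\|\,\|W^{-1}\|\le Cn^2/\beta^4$.
\end{proposition}
\begin{proof}
Put $t=240^2n/\beta^2\in[1,\sqrt n]$, and take $X$ from Lemma~\ref{lem:half}.
Let $J$ be the linear map that multiplies $E$ by $1/t$ and $E^\perp$ by $t/20$.
The bound $\vartheta_{t,20/t}\le1/2$ says that Lemma~\ref{lem:round} applies to
$JL$. Apply it to the matrix $V$ whose columns are $8\sqrt n$ times an
orthonormal basis of $E^\perp$, and let $B=(X\ \ J^{-1}V')$. The columns of $B$
lie in $L$. In orthonormal bases of $E$ and $E^\perp$,
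\[
 B=\begin{pmatrix}B_{11}&B_{12}\\0&B_{22}\end{pmatrix},\qquad
 \|B_{12}\|\le4t\sqrt n .
\]
The singular values of $B_{11}$ lie in $[\sqrt n/8,2\sqrt n]$, and those of
$B_{22}$ lie in $[80\sqrt n/t,\,240\sqrt n/t]$. Since $m\ge n/2$,
\[
 0<|\det B|\le(2\sqrt n)^k(240\sqrt n/t)^m\le\big(240\sqrt{n/t}\big)^n=\beta^n .
\]
Obtain $W$ by dividing the first $k$ columns by $\sqrt n$ and the others by
$t\sqrt n$. All blocks of $W$ have bounded norm, while $\|W_{11}^{-1}\|\le8$ and
$\|W_{22}^{-1}\|\le t^2/80$. The remaining non-zero block of $W^{-1}$ is
$-W_{11}^{-1}W_{12}W_{22}^{-1}$. Hence $\|W\|\,\|W^{-1}\|\le Ct^2$.
\end{proof}

\section{The spectral gap on an ellipsoid}\label{sec:gap}

Following Kook and Vempala~\cite{KV26}, we bound the spectral gap by writing a
function as the divergence of a vector field that vanishes on the boundary. The
field we use is the classical one from the Cosserat eigenvalue problem on the
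ball (see~\cite{Mik73}). Estimating its full gradient would lose a factor of
$n$, so we estimate only the derivatives that occur in the walk.

\begin{lemma}\label{lem:gap}
Let $U$ be an invertible matrix with unit columns $u_i$. Let $P_i$ be the
operator on $L^2(\pi_{B_2})$ that averages over chords parallel to $u_i$. Then
$\frac1n\sum_iP_i$ has spectral gap at least $1/(3n\|U^{-1}\|^2)$.
\end{lemma}
\begin{proof}
Expectations in this proof are over $x\sim\pi_{B_2}$. Write
$\kappa=\|U^{-1}\|$ and $\rho=1-|x|^2$. By density, it suffices to prove
$\|f\|^2\le3\kappa^2\sum_i\|f-P_if\|^2$ for polynomials $f$ of mean zero.

The linear map $\phi\mapsto\Delta^2(\rho^2\phi)$ on polynomials does not raise
the degree, and is injective by integration by parts. It is therefore bijective.
So $f=\Delta\psi+h$, where $\psi=\rho^2\phi$ and $h$ is a harmonic polynomial.
By Green's formula, $\Delta\psi$ is orthogonal to all harmonic polynomials. Thus
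$\|f\|^2=\|\Delta\psi\|^2+\|h\|^2$, and $h=\sum_{\ell\ge1}h_\ell$ with $h_\ell$
harmonic and homogeneous of degree $\ell$. Set
\[
 H=\sum_{\ell\ge1}h_\ell/\ell,\qquad V=\nabla\psi-\tfrac12\rho\nabla H,\qquad
 g_i=\partial_{u_i}\ip{u_i^*}{V}.
\]
Then $\sum_ig_i=\operatorname{div}V=\Delta\psi+\ip x{\nabla H}=f$. Since $V$
vanishes on the sphere, $P_ig_i=0$. Hence
\begin{equation}\label{eq:dual}
 \|f\|^2=\sum_i\ip{f-P_if}{g_i}
 \le\Big(\sum_i\|f-P_if\|^2\Big)^{1/2}\Big(\sum_i\|g_i\|^2\Big)^{1/2}.
\end{equation}

Split $g_i=g_i'+g_i''$ according to the two terms of $V$. We have
$|g_i'|\le|(\nabla^2\psi)u_i^*|$, and integration by parts gives
\begin{equation}\label{eq:g1}
 \sum_i\|g_i'\|^2\le\kappa^2\,\E\|\nabla^2\psi\|_F^2=\kappa^2\|\Delta\psi\|^2 .
\end{equation}
For the second part, let $F_i=\ip{u_i^*}{\nabla H}$, so that
$g_i''=\ip x{u_i}F_i-\frac12\rho\,\partial_{u_i}F_i$. As
$\ip x{u_i}=-\frac12\partial_{u_i}\rho$, another integration by parts gives
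\[
 \E\big[\ip x{u_i}^2F_i^2\big]
 =\tfrac12\E[\rho F_i^2]+\E\big[\rho\ip x{u_i}F_i\,\partial_{u_i}F_i\big].
\]
The cross term in $\|g_i''\|^2$ therefore cancels, leaving
$\|g_i''\|^2=\frac12\E[\rho F_i^2]+\frac14\E[\rho^2(\partial_{u_i}F_i)^2]$.
Summing over $i$,
\begin{equation}\label{eq:g2}
 \sum_i\|g_i''\|^2\le\kappa^2\Big(\tfrac12\E\big[\rho|\nabla H|^2\big]
 +\tfrac14\E\big[\rho^2\|\nabla^2H\|_F^2\big]\Big).
\end{equation}
If $w$ is harmonic and homogeneous of degree $\ell$, then
$\Delta(w^2)=2|\nabla w|^2$ and Euler's identity give
$\E[\rho^j|\nabla w|^2]=2j\ell\,\E[\rho^{j-1}w^2]$ for $j\ge1$. Applying this to
$h_\ell$ and to its partial derivatives, we obtain
\[
 \E\big[\rho|\nabla h_\ell|^2\big]=2\ell\|h_\ell\|^2,\qquad
 \E\big[\rho^2\|\nabla^2h_\ell\|_F^2\big]=8\ell(\ell-1)\|h_\ell\|^2 .
\]
Homogeneous harmonic polynomials of different degrees are orthogonal for every
radial weight. So the right side of \eqref{eq:g2} equals
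$\kappa^2\sum_\ell(2-1/\ell)\|h_\ell\|^2\le2\kappa^2\|h\|^2$. Together with
\eqref{eq:g1}, this gives
\[
 \Big(\sum_i\|g_i\|^2\Big)^{1/2}
 \le\kappa\big(\|\Delta\psi\|+\sqrt2\,\|h\|\big)\le\sqrt3\,\kappa\|f\| .
\]
Substituting into \eqref{eq:dual} proves the lemma.
\end{proof}

\section{Mixing time in the best lattice basis}\label{sec:final}

We can now prove the general form of Theorem~\ref{thm:intro}. That theorem
follows by taking $\beta=1$ and using the bounds on $\alpha$ in
Proposition~\ref{prop:norms}.

\begin{theorem}\label{thm:main}
There are universal constants $c>0$ and $n_0$ such that the following holds. Let
$n\ge n_0$, fix $\beta\in[1,\sqrt n]$, and let $K$ be a random position of a
convex body $K_0\subset\R^n$. Put $\alpha=\alpha(K_0)$. With probability at
least $1-2e^{-n^2}$, every integer matrix $A$ with $0<|\det A|\le\beta^n$ has
the following properties.
\begin{enumerate}
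\item[(a)] $R(A^{-1}K)\ge cn^2\alpha/\beta^4$.
\item[(b)] For every coordinate walk for the uniform distribution on $A^{-1}K$
and every $t\le cn^4\alpha^2/\beta^8$, there is a $2$-warm start from which the
total variation distance to uniform exceeds $1/4$ after $t$ steps.
\item[(c)] If $A$ is unimodular, then (b) also holds for the uniform
distribution on $aA^{-1}K\cap\Z^n$, for all $a\ge a_0(K)$. The threshold
$a_0(K)$ does not depend on $A$.
\end{enumerate}
\end{theorem}
\begin{proof}
Write $K=g^{-1}K_0$, $L=g\Z^n$ and $B=gA$. The columns of $B$ lie in $L$, we have
$|\det B|=|\det A|$, and $A^{-1}K=B^{-1}K_0$. Let $p,\sigma,w$ be the three
norms of $K_0$. Apply Theorem~\ref{thm:bases} to the pairs $(p,\sigma)$ and
$(p,w)$. By Proposition~\ref{prop:norms}, with the stated probability all these
$B$ satisfy
\[
 S_{p,\sigma}(B)\ge cn^{3/2}\alpha/\beta^4,\qquad
 S_{p,w}(B)\ge cn^2\alpha/\beta^4 .
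\]
The second inequality gives (a), by \eqref{eq:equiv} and
Observation~\ref{obs:R}. The first, with the Cauchy--Schwarz inequality, gives
\[
 \sum_ip(b_i)^2\sigma(b_i^*)^2\ge n\,S_{p,\sigma}(B)^2\ge cn^4\alpha^2/\beta^8 .
\]
Now (b) follows from \eqref{eq:equiv} and Lemmas~\ref{lem:regular}
and~\ref{lem:slow}.

For (c), take $a_0(K)$ from Lemma~\ref{lem:regular}. A unimodular $A^{-1}$ maps
$aK\cap\Z^n$ onto $aA^{-1}K\cap\Z^n$ and preserves regularity. The sum in
Lemma~\ref{lem:slow} is unchanged by dilation, so the same argument applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
The lower bounds follow from Theorem~\ref{thm:main} and
Proposition~\ref{prop:norms}. For the upper bounds, take $B$ and $W=BD$ from
Proposition~\ref{prop:construct}. Then $A=g^{-1}B$ is an integer matrix with
$0<|\det A|\le\beta^n$. Scale $D$ so that $\|W\|=1$, and put
$\kappa=\|W^{-1}\|\le Cn^2/\beta^4$.

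Up to diagonal scaling, $A^{-1}K$ is $W^{-1}B_2$ and $A^{-1}K'$ is
$W^{-1}B_\infty$. Since $B_2\subseteq B_\infty\subseteq\sqrt n\,B_2$, we have
\[
 n^{-1/2}B_\infty\subseteq W^{-1}B_2\subseteq\kappa B_\infty,\qquad
 n^{-1/2}B_\infty\subseteq W^{-1}B_\infty\subseteq\kappa\sqrt n\,B_\infty .
\]
Hence $R_\beta(K)\le\kappa\sqrt n$ and $R_\beta(K')\le\kappa n$.

Let $U$ be obtained from $W$ by normalizing its columns. These columns have
length at most $1$, so $\|U^{-1}\|\le\kappa$. The map $B$ carries CHR on
$A^{-1}K$ to the walk of Lemma~\ref{lem:gap}, which is positive semidefinite. A
$2$-warm density $h$ has $\|h-1\|\le1$, so the total variation distance after
$t$ steps is at most $\frac12\exp(-t/(3n\kappa^2))$. We conclude that
$T_\beta(K)\le\lceil3n\kappa^2\rceil\le Cn^5/\beta^8$.
\end{proof}

\appendix
\section{Some standard inequalities and formulas}

Below, $dE$ is the rotation-invariant probability measure on the
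$k$-dimensional subspaces of $\R^n$.

\begin{fact}[Petty's projection inequality, see~\cite{Sch14,Zha91}]\label{f:petty}
Every convex body satisfies $v(p_K)/\vol(K)\le(\omega_n/\omega_{n-1})^n$. For a
simplex, the left side equals $\binom{2n}{n}n^{-n}$.
\end{fact}

\begin{fact}[Log-concave marginals, see~{\cite[Lemma 5.5]{LoV07}}]\label{f:density}
For $x\sim\pi_K$ and $y\ne0$, the density of $\ip xy$ is at most
$1/\sigma_K(y)$.
\end{fact}

\begin{fact}[Blaschke--Petkantschin formula, see~{\cite[Theorem 7.2.1]{SW08}}]\label{f:bp}
There is a constant $\gamma_{n,k}$ such that, for all measurable $f\ge0$,
\[
 \int_{(\R^n)^k}f=\gamma_{n,k}\int\!\!\int_{E^k}f(X)\,|\det X|^{n-k}\,dX\,dE,
\]
where the determinant is computed in an orthonormal basis of $E$.
\end{fact}

\begin{fact}[Busemann--Straus~\cite{BS60}, Grinberg~\cite{Gri91}]\label{f:grinberg}
Every convex body $\mathcal P\subset\R^n$ satisfies
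\[
 \int\vol_k(\mathcal P\cap E)^n\,dE\le
 \frac{\omega_k^n}{\omega_n^k}\,\vol(\mathcal P)^k .
\]
\end{fact}

\begin{fact}[Counting sublattices]\label{f:count}
If $a_j$ is the number of sublattices of index $j$ in $\Z^n$, then
$\sum_{j\le N}a_j\le3N^{n+1}$.
\end{fact}
\begin{proof}
Counting Hermite normal forms gives
$\sum_ja_jj^{-s}=\prod_{i=0}^{n-1}\zeta(s-i)$ for $s>n$. At $s=n+1$ this product
is less than $3$.
\end{proof}

\begin{fact}[Gaussian matrices, see~{\cite[Theorem II.13]{DS01}}]\label{f:gauss}
Let $k\le n$ and $u>0$. With probability at least $1-2e^{-u^2/2}$, all singular
values of an $n\times k$ matrix of independent standard Gaussians lie within
$\sqrt k+u$ of $\sqrt n$.
\end{fact}

\end{document}
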